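# Limits of Information-Theoretic Boosting with Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Aslam's InfoBoost judges a weak hypothesis by its joint distribution with the label, and in particular by mutual information. We prove tight bounds on what these two measures are worth to any booster that reweights examples, whatever its rule for combining weak hypotheses.

Suppose first that every weak hypothesis has a prescribed confusion matrix, on a domain that may be atomless. With two labels, the best error exponent is that of independent hypotheses, and it is at most twice the exponent in InfoBoost's bound. With $K$ labels and the symmetric matrix of edge $\gamma$, boosting falls short of independent hypotheses by a factor that tends to exactly $K-1$ as $\gamma\to0$.

Suppose next that every weak hypothesis carries a fixed fraction $\delta<1$ of the label's entropy. For $K\ge4$ and $\epsilon\le1/K$, boosters that never give one label more than half the weight need $\Theta(K^2\log(1/\epsilon))$ rounds to reach error $\epsilon$, even when $\delta=0.99$. Skewing the label weights helps. We find the whole tradeoff up to constants, and it ends at $\Theta(K\log(1/\epsilon))$.

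## 1 Introduction

A boosting algorithm calls a weak learner on a sequence of reweighted distributions and combines the hypotheses it receives. Aslam [2] proposed that these hypotheses be assessed by their joint distribution with the label, or by their mutual information with it, instead of by their error. His binary algorithm, *InfoBoost*, bounds the training error by a product of Bhattacharyya coefficients. This is the classical bound for testing from *independent* observations. Hatano and Warmuth [10] showed that InfoBoost can be quadratically faster than AdaBoost, and Takimoto, Koya and Maruoka [14] extended it to branching programs.

Neither measure refers to the number of labels, and Takimoto and Maruoka [15] used conditional entropies to boost multiclass decision trees directly. One might therefore hope for an improved InfoBoost that handles $K$ labels and still does as well as independent observations. We show that no such algorithm exists, and we measure the loss.

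Our first result concerns a weak learner whose confusion matrix $W$ is the same on every distribution. Independent hypotheses would give the Chernoff exponent $C(W)$. We show that the best boosting exponent lies between $C(W)/(K-1)$ and $C(W)$ for even $K$, and between $C(W)/K$ and $C(W)$ for odd $K$. For the symmetric matrix with edge $\gamma$, its ratio to $C(W)$ tends to $1/(K-1)$ as $\gamma\to0$. The exponent is $\Theta(\gamma^2)$, uniformly in $K$, for $\gamma\le1/8$. These lower bounds use an atomless domain, as in Freund's optimality proof for boost-by-majority [9].

Our second result concerns a weak learner whose hypotheses carry a fraction $\delta$ of the label's entropy. Let the booster put weight at most $1-p$ on any one label. For $\epsilon\le\min(1/K,1/4)$, the optimal number of rounds is
$$\Theta\!\left(\frac{K^2\ln(1/\epsilon)}{R}\right),\qquad R=\max_{1\le s\le K}\ s\left(\delta-(1-\delta)\frac{\ln s}{\ln(1/p)}\right).$$
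The implied constants depend only on $\delta$, and are absolute for $\delta\le1/2$. For constant $p$ and $\delta$, boosting every pair of labels separately is thus optimal. The lower bound uses a sample of polynomial size and hypotheses that output one or two labels. For $p=1/2$ we also prove it for binary-valued hypotheses that carry a small fixed amount of information.

Earlier work on the cost of many labels treats other guarantees. Mukherjee and Schapire [11] found optimal boosters for weak learners that accept cost matrices. Brukhim et al. [6] proved a cost polynomial in $K$ for a restricted class of boosters with an agnostic weak learner. Brukhim et al. [5] removed the dependence on $K$ when the weak learner accepts lists of candidate labels. Bressan et al. [3, 4] characterized which guarantees on false positives and false negatives can be boosted at all, and [3] also treats multiclass costs. To our knowledge, the dependence on $K$ under either of Aslam's measures was not known.

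## 2 Motivation

Let $(\mathcal X,\mu)$ be a probability space with labels $f:\mathcal X\to\{1,\dots,K\}$, where $K\ge2$. The booster knows $f$. In round $t$ it submits a distribution $D_t$ that has a density with respect to $\mu$, and it receives a hypothesis $h_t$ with finite range. After $T$ rounds it picks any function $F$ and predicts $F(h_1(x),\dots,h_T(x))$. Its error is measured under $\mu$; when $\mu$ is uniform on a sample, this is the training error.

Like InfoBoost, the booster cannot relabel examples or pass costs to the weak learner. The weak learner may adapt to earlier rounds. Our lower bounds hold for every outcome of the booster's random choices.

Write $Y=f(x)$, and let $H$ and $I$ denote entropy and mutual information in nats. We study two guarantees on the hypothesis $h$ returned for $D$.

- **(J)** For a fixed stochastic matrix $W$, the law of $h$ under $D$ given $Y=y$ is the row $W_y$, for every label $y$ of positive weight.
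- **(I)** For a fixed $\delta\in(0,1)$, we have $I_D(Y;h)\ge\delta H_D(Y)$.

All our hard instances have the same shape. The domain consists of $K(K-1)$ pieces $X_{yz}$ of equal mass, one for each ordered pair of distinct labels. Every point of $X_{yz}$ has label $y$. We call $X_{yz}$ and $X_{zy}$ *twins*.

For example, take $K=3$. Let $h$ predict $y$ or $z$ by a fair coin on both $X_{yz}$ and $X_{zy}$. If all six pieces have equal weight, its confusion matrix is

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 1/2 | 1/4 | 1/4 |
| **2** | 1/4 | 1/2 | 1/4 |
| **3** | 1/4 | 1/4 | 1/2 |

A majority-style vote of independent hypotheses with this matrix would quickly identify the label. Yet no number of these particular hypotheses separates a pair of twins. The booster must force the weak learner to separate them, and we will bound how much it can force in one round.

A single pair of confused labels is the standard example showing that better-than-random accuracy cannot be boosted [5, 11]. Our instance contains every such pair at once.

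## 3 Boosting from the Joint Distribution

For distributions $P,Q$ on a finite set, let
$$Z_\lambda(P,Q)=\sum_vP(v)^\lambda Q(v)^{1-\lambda},\qquad Z=Z_{1/2},\qquad C(P,Q)=-\ln\inf_{0<\lambda<1}Z_\lambda(P,Q).$$
Put $C(W)=\min_{y\ne z}C(W_y,W_z)$. Let $E(W)$ be the supremum of all $E$ for which some booster guarantees error $e^{-ET+o(T)}$ under (J), on every instance.

### 3.1 Analysis

All but one of our boosters are built from the following form of InfoBoost, which we call a *contest* between two disjoint sets of examples $X_+$ and $X_-$. Fix $\lambda\in(0,1)$ and start with the score $S\equiv0$. In each round:

1. Weight $X_+$ by $e^{-(1-\lambda)S}$ and $X_-$ by $e^{\lambda S}$, relative to $\mu$.
2. Rescale the two sides to any positive totals that sum to one, and call the weak learner.
3. Let $P_t$ and $Q_t$ be the laws of $h_t$ on the two sides. Add $\ln(P_t(h_t(x))/Q_t(h_t(x)))$ to $S(x)$.

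The sign of $S$ names the winner at $x$. We read $0/0$ as $1$ and freeze a score once it is infinite. The contest stops early if the weights vanish, and it is trivial if one side has measure zero. With $\lambda=1/2$ and equal totals, step 3 uses InfoBoost's coefficients, up to scale.

In each round, the weight of each side in step 1 is multiplied by $Z_\lambda(P_t,Q_t)$. A misclassified example has weight at least $1$. Hence the mistakes on $X_+\cup X_-$ have measure at most
$$\mu(X_+\cup X_-)\prod_tZ_\lambda(P_t,Q_t).\tag{1}$$

Now hold a contest for every pair of labels, as in the all-pairs reduction [1], and predict a label that wins all its contests. Guarantee (J) applies to each label separately, so contests on disjoint pairs can share a round: we submit the average of their distributions. The pairs split into $K'$ matchings, where $K'=K-1$ for even $K$ and $K'=K$ for odd $K$. Give each matching $\lfloor T/K'\rfloor$ rounds and choose $\lambda$ near-optimally for each pair. Then (1) gives $E(W)\ge C(W)/K'$.

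For lower bounds, let each $X_{yz}$ be an interval with Lebesgue measure, suitably scaled. Given $D$, put $p_{yz}=D(X_{yz}\mid Y=y)$, choosing any probability vector if label $y$ has no weight. Suppose that we can find distributions $A_{yz}$ with
$$\sum_{z\ne y}p_{yz}A_{yz}=W_y\qquad\text{for all }y.\tag{2}$$

We use the following consequence of Lyapunov's theorem [8]. Given two finite atomless measures and a probability vector $A$, there is a partition whose $v$-th part has a fraction $A(v)$ of each measure. Apply this to $\mu$ and $D$, with $A=A_{yz}$, on each subset of $X_{yz}$ determined by the values of the earlier hypotheses. Let $h=v$ on the $v$-th parts.

By (2), this $h$ satisfies (J). Under $\mu$, the vector $(h_1,\dots,h_T)$ then has the product law $P_{yz}=\bigotimes_tA^t_{yz}$ on $X_{yz}$, where $t$ indexes the round. On each value $\mathbf v$ of this vector, $F$ is wrong for at least one of $y$ and $z$. Therefore
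$$\text{error}\ \ge\ \frac1{K(K-1)}\sum_{y<z}\sum_{\mathbf v}\min\{P_{yz}(\mathbf v),P_{zy}(\mathbf v)\}.\tag{3}$$

The choice $A_{yz}=W_y$ always satisfies (2). Chernoff's theorem [7] states that $\sum\min\{P^{\otimes T},Q^{\otimes T}\}=e^{-C(P,Q)T+o(T)}$. This proves the following.

**Theorem 1** *For every $W$, we have $C(W)/K'\le E(W)\le C(W)$. In particular, $E(W)=C(W)$ for two labels.*

### 3.2 Optimizing the Booster for the Symmetric Matrix

Let $U$ be uniform on the labels, let $e_y$ be the $y$-th unit vector, and let $0<\gamma<1$. The symmetric matrix $W^\gamma$ has rows $(1-\gamma)U+\gamma e_y$. Put $u=(1-\gamma)/K$. By symmetry $\lambda=1/2$ is optimal, so
$$C(W^\gamma)=-\ln\left(1-(\sqrt{u+\gamma}-\sqrt u)^2\right).\tag{4}$$
This is asymptotic to $K\gamma^2/4$ as $\gamma\to0$. We will show that the boosting exponent is instead asymptotic to
$$E_0=\frac{K\gamma^2}{4(K-1)}.$$

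The booster is Schapire's AdaBoost.OC [13], adapted to merge predictions instead of relabeling examples. It keeps votes $V_\ell(x)$, initially zero, and predicts the label with the largest vote. Each pair $(x,\ell)$ with $\ell\ne f(x)$ has weight $\exp(V_\ell(x)-V_{f(x)}(x))$. The total weight starts at $K-1$ and bounds the error.

In each round, split the labels into two sides of sizes $a=\lceil K/2\rceil$ and $b=\lfloor K/2\rfloor$. By averaging, some split separates $\ell$ from $f(x)$ for at least a fraction $c=2ab/(K(K-1))$ of the weight. Use such a split, and give $x$ density proportional to its separated weight.

Let $g(x)$ be the side containing $h(x)$. By (J), $g$ has law $P=(\gamma+ua,\,ub)$ given any label on the first side, and law $Q=(ua,\,\gamma+ub)$ given any label on the second. Add $\frac12\ln P(g(x))$ to the votes on the first side and $\frac12\ln Q(g(x))$ to those on the second. The separated weight is multiplied by $Z=Z(P,Q)$, and the remaining weight is unchanged.

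Let $j=a-b\in\{0,1\}$. Since $(\sqrt{x+\gamma}-\sqrt x)^2\ge\gamma^2/(4x+2\gamma)$, we have
$$1-Z\ \ge\ \frac{\gamma^2}4\left(\frac1{\gamma+2ua}+\frac1{\gamma+2ub}\right)=\frac{\gamma^2}{2(1-u^2j^2)}.$$
Consequently
$$c(1-Z)\ \ge\ E_0\,\frac{K^2-j^2}{K^2-(1-\gamma)^2j^2}\ \ge\ (1-\gamma)E_0.$$
The error after $T$ rounds is therefore at most $(K-1)e^{-(1-\gamma)E_0T}$.

### 3.3 Optimizing the Weak Learner

We now solve (2) for $W^\gamma$ so that twins look almost alike. The idea is to favor both $y$ and $z$ on both twins, and then to cancel the unwanted predictions by a correction of small Euclidean norm.

Fix an integer $N$ with $1\le N\le K-1$. For each $y$, call $z$ *heavy for $y$* if $p_{yz}$ is among the $N-1$ largest entries of its row, with ties broken arbitrarily. Call the other $z\ne y$ *light*. Let $\tau_y$ be the $N$-th largest entry, and define
$$q_{yz}=\min\{p_{yz},\tau_y\},\qquad \sigma_y=\sum_zp_{yz}q_{yz},\qquad \ell_y=\sum_{z\text{ light}}p_{yz}e_z,\qquad a_{yz}=\frac{q_{yz}}{\sigma_y}\,\ell_y.$$
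If $\tau_y=0$, then $\ell_y=0$ and we put $a_{yz}=0$. These vectors have three properties.

- We have $\sum_zp_{yz}a_{yz}=\ell_y$.
- Every entry of $a_{yz}$ lies in $[0,1/N]$, because $\sigma_y\ge N\tau_y^2$.
- We have $\sum_z\|a_{yz}\|^2\le1$, because $\|\ell_y\|^2\le\sum_zq_{yz}^2\le\sigma_y$.

Let $\Pi$ be the orthogonal projection onto vectors of sum zero, so that $W^\gamma_y=U+\gamma\Pi e_y$. Set
$$B_{yz}=U+\gamma\Pi(e_y+e_z-a_{yz}),\qquad A_{yz}=\begin{cases}B_{yz}&z\text{ light for }y,\\ B_{yz}-\gamma\Pi e_z&z\text{ heavy for }y.\end{cases}$$
The first property gives $\sum_zp_{yz}A_{yz}=U+\gamma\Pi(e_y+\ell_y-\ell_y)$, which is (2). By the second, all entries of $A_{yz}$ and $B_{yz}$ are at least
$$\kappa=\frac{1-2\gamma}K-\frac\gamma N.$$
These vectors sum to one, so they are distributions when $\kappa>0$.

The vectors $a_{yz}$ are nonnegative, so $\|a_{yz}-a_{zy}\|^2\le\|a_{yz}\|^2+\|a_{zy}\|^2$. The third property now gives the main estimate,
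$$\sum_{y<z}\|B_{yz}-B_{zy}\|^2\ \le\ K\gamma^2.\tag{5}$$
With independent hypotheses, the corresponding sum would be $K(K-1)\gamma^2$.

**Small edges.** Suppose that $(K+2)\gamma<1$ and take $N=1$. Then $A=B$ and $\kappa=(1-(K+2)\gamma)/K$. By (5), some pair $y,z$ has
$$\sum_t\|A^t_{yz}-A^t_{zy}\|^2\le\frac{2T\gamma^2}{K-1}.$$
Let $M$ be the product of the midpoints $(A^t_{yz}+A^t_{zy})/2$, and put $L=\ln(M/P_{yz})$ and $L'=\ln(M/P_{zy})$.

The second derivative of $x\ln x$ is at most $1/\kappa$ for $x\ge\kappa$. So the relative entropy of the $t$-th midpoint with respect to either endpoint is at most $\|A^t_{yz}-A^t_{zy}\|^2/(8\kappa)$. Under $M$, both $L$ and $L'$ thus have mean at most $T\gamma^2/(4\kappa(K-1))$. Each is a sum of $T$ independent terms bounded in absolute value by $\ln(1/\kappa)$, so its standard deviation is at most $\sqrt T\ln(1/\kappa)$. Jensen's inequality gives
$$\sum\min\{P_{yz},P_{zy}\}=\mathbb E_M\,e^{-\max(L,L')}\ \ge\ \exp\left(-\frac{T\gamma^2}{4\kappa(K-1)}-2\sqrt T\ln\frac1\kappa\right).$$
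By (3), $E(W^\gamma)\le E_0/(1-(K+2)\gamma)$.

**Any number of labels.** Suppose that $\gamma\le1/8$ and take $N=\lceil4\gamma K\rceil\le K-1$. Then $\kappa\ge1/(2K)$. Use the Hellinger metric $d$, given by $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2=2-2Z(P,Q)$.

We have $d^2(B_{yz},B_{zy})\le\frac K2\|B_{yz}-B_{zy}\|^2$. There are at most $4\gamma K^2$ heavy ordered pairs, and each has $d^2(A_{yz},B_{yz})\le\|\gamma\Pi e_z\|_1\le2\gamma$. The triangle inequality and (5) give
$$\sum_{y<z}d^2(A_{yz},A_{zy})\ \le\ 3\left(\tfrac12+8\right)\gamma^2K^2.$$
The average over pairs is therefore at most $102\gamma^2$.

Moreover $Z(A_{yz},A_{zy})\ge K\kappa\ge1/2$, so $-\ln Z\le d^2$. The coefficient $Z$ is multiplicative over products, and Cauchy–Schwarz gives $\sum\min\{P,Q\}\ge Z(P,Q)^2/2$. Applying Jensen's inequality over the pairs in (3), we find that the error is at least $\frac14e^{-204\gamma^2T}$.

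Together with Section 3.2, this proves our first main result.

**Theorem 2** *For all $K\ge2$ and $0<\gamma<1$, we have $E(W^\gamma)\ge(1-\gamma)E_0$. If $(K+2)\gamma<1$, then $E(W^\gamma)\le E_0/(1-(K+2)\gamma)$. Hence, for every $K$,*
$$\lim_{\gamma\to0}\frac{E(W^\gamma)}{C(W^\gamma)}=\frac1{K-1}.$$
*If $\gamma\le1/8$, then for every $K$ and $T$, a weak learner satisfying (J) on an atomless domain can force error at least $\frac14e^{-204\gamma^2T}$. Thus $E(W^\gamma)=\Theta(\gamma^2)$ in this range, with absolute constants.*

### 3.4 Comparison to InfoBoost

For two labels, the exponent in InfoBoost's bound is $-\ln Z(W_1,W_2)$. The inequality $\sum\min\{P,Q\}\ge Z^2/2$, applied to products, gives $C\le-2\ln Z$. By Theorem 1, no booster improves InfoBoost's exponent by more than a factor of two. The factor is attained by one-sided hypotheses, with rows $(1,0)$ and $(1-\gamma,\gamma)$.

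For many labels, fix $\gamma\le1/8$ and let $K$ grow. By (4), independent hypotheses have exponent tending to $-\ln(1-\gamma)\ge\gamma$. The same rate is available from a weak learner that competes with $W^\gamma$ on all the cost matrices of [11], since the optimal booster there does as well as a plurality vote of independent predictions. Reweighting achieves only $\Theta(\gamma^2)$, although the entire confusion matrix is guaranteed. With many labels, the joint distribution of a hypothesis with the label therefore does not determine its value for boosting.

## 4 Boosting from Mutual Information

We turn to guarantee (I), and write $\beta=1-\delta$. For $0\le p\le1/2$, call a distribution *$p$-balanced* if no label has weight above $1-p$. Call a booster $p$-balanced if it submits only such distributions. InfoBoost's updates produce $\frac12$-balanced distributions, while $p=0$ imposes no restriction. Define
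$$\rho(s)=\delta-\beta\,\frac{\ln s}{\ln(1/p)},\qquad R=\max_{1\le s\le K}s\rho(s),$$
where $s$ is real. When $p=0$, put $\rho\equiv\delta$, so that $R=\delta K$.

### 4.1 Analysis

Let $\varphi(a,b)=a\ln\frac{a+b}a+b\ln\frac{a+b}b$. Suppose that a bit $G$ has probabilities $1-p$ and $p$, and that $h$ has conditional laws $P$ and $Q$ given its two values. We need the inequality
$$H(G\mid h)\ \ge\ Z(P,Q)^2\,H(G).\tag{6}$$
This is a known strong data processing inequality [12], and it has a short proof. Note that
$$\varphi(a,b)=\int_0^1\left(\frac{ab}{a+tb}+\frac{ab}{b+ta}\right)dt.$$
With $a_v=(1-p)P(v)$ and $b_v=pQ(v)$, Cauchy–Schwarz gives
$$\sum_v\frac{a_vb_v}{a_v+tb_v}\ \ge\ Z^2\,\frac{(1-p)p}{(1-p)+tp}.$$
The second term is handled in the same way. Integrating gives (6), since $H(G\mid h)=\sum_v\varphi(a_v,b_v)$ and $H(G)=\varphi(1-p,p)$.

Let $p>0$, and let $s$ be the integer part of a maximizer in the definition of $R$. Then $s\rho(s)\ge R/2$. For each label $y$, divide the other labels into at most $2K/s$ blocks of size at most $s$. Hold a contest between $y$ and each block, using $\lambda=1/2$ and giving total weight $1-p$ to $y$ and $p$ to the block. These distributions are $p$-balanced.

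Let $G$ be the side of an example. Then $H(Y)\le H(G)+p\ln s$ and $H(G)\ge p\ln(1/p)$. Guarantee (I) gives
$$H(G\mid h)\le H(Y\mid h)\le\beta\,(H(G)+p\ln s)\le(1-\rho(s))H(G).$$
By (6), every round has $Z^2\le1-\rho(s)$. Run each contest for $\lceil2\ln(2K/\epsilon)/\rho(s)\rceil$ rounds. The product in (1) is then at most $\epsilon/(2K)$.

Predict a label that beats all of its blocks. An example belongs to at most $2(K-1)$ contests, and if they all classify it correctly, its own label is the only candidate. The error is thus at most $\epsilon$. The total number of rounds is at most $12K^2\ln(2K/\epsilon)/R$.

When $p=0$, run this booster with balance parameter $\min\{1/2,K^{-2\beta/\delta}\}$. For this value $\rho(K)\ge\delta/2$, so we lose at most a further factor of two.

**Theorem 3** *Under (I), for $0<\epsilon<1$, a $p$-balanced booster reaches error $\epsilon$ within $24K^2\ln(2K/\epsilon)/R$ rounds.*

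### 4.2 Optimizing the Weak Learner

Let each $X_{yz}$ consist of $n$ examples, all initially *hidden*. In each round, the weak learner picks a rate $r_{yz}=r_{zy}\in[0,1)$ for every pair of twins. If each twin has $n'$ hidden examples, it *reveals* the $\lceil r_{yz}n'\rceil$ of them that have the largest weight, in each twin. Afterwards, the hidden part of $X_{yz}$ has weight at most $(1-r_{yz})D(X_{yz})$.

The *list* of $x\in X_{yz}$ is $\{y\}$ if $x$ has been revealed, and $\{y,z\}$ otherwise. Every hypothesis will be a function of the current list. Hidden examples in twin pieces therefore have identical histories, and at least half of them are misclassified.

Rounding costs at most one example per round. So at least $n\prod_t(1-r^t_{yz})-T$ examples of $X_{yz}$ are still hidden at the end. If every round has $\sum_{y<z}-\ln(1-r_{yz})\le\Lambda$, Jensen's inequality gives
$$\text{error}\ \ge\ \frac12\exp\left(-\frac{2\Lambda T}{K(K-1)}\right)-\frac T{2n}.\tag{7}$$

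It remains to choose the rates. Let $\pi$ be the distribution of the label under $D$. If $\pi_y\pi_z=0$, put $r_{yz}=0$. Otherwise let $\theta=\theta_{yz}\in(0,1]$ solve
$$\pi_y^\theta+\pi_z^\theta=1,$$
and put $r_{yz}=\max\{0,\,1-\beta/\theta\}\le\delta$. The hypothesis $h$ outputs the list.

**The guarantee holds.** Let $a$ and $b$ be the weights still hidden in $X_{yz}$ and $X_{zy}$. This pair contributes $\varphi(a,b)$ to $H(Y\mid h)$, which is zero if $\pi_y\pi_z=0$. Otherwise $(\pi_y^\theta,\pi_z^\theta)$ is a probability vector, so Gibbs' inequality and $\theta(1-r_{yz})\le\beta$ give
$$\varphi(a,b)\le\theta\left(a\ln\frac1{\pi_y}+b\ln\frac1{\pi_z}\right)\le\beta\left(D(X_{yz})\ln\frac1{\pi_y}+D(X_{zy})\ln\frac1{\pi_z}\right).$$
Revealed examples contribute nothing. Summing over pairs gives $H(Y\mid h)\le\beta H(Y)$. Thus (I) holds for every $D$, balanced or not.

**The rates are small.** If $r_{yz}>0$, then $\theta>\beta$, so one of $\pi_y,\pi_z$ exceeds $2^{-1/\beta}$. At most $2^{1/\beta}$ labels have that much weight. Fix one of them, $y$. We claim that if $D$ is $p$-balanced, then
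$$\sum_zr_{yz}\le(\omega+1)R,\qquad\text{where }\omega=\beta^{-1/\beta}.\tag{8}$$

For $p=0$ the sum is at most $\delta K=R$. Let $p>0$, and put $p'=1-\pi_y\ge p$. For each $z$ with $r_{yz}>0$, put $s_z=p'/\pi_z$, so that $\sum_z1/s_z\le1$. Bernoulli's inequality gives
$$\pi_z^\theta=1-(1-p')^\theta\ge\theta p'.$$
Taking logarithms and using $\theta>\beta$, we obtain
$$\ln s_z\ \le\ \left(\frac1\theta-1\right)\ln\frac1{p'}+\frac1\theta\ln\frac1\theta\ \le\ \left(\frac1\theta-1\right)\ln\frac1p+\ln\omega.$$

Put $t_z=\max\{1,s_z/\omega\}$. Then $1/\theta\ge1+\ln t_z/\ln(1/p)$, which says that $r_{yz}\le\rho(t_z)$. The function $\rho$ is decreasing, so $\rho(t)\le R/t+R/K$ for all $t\ge1$. Since $\sum_z1/t_z\le\omega$ and there are fewer than $K$ terms, (8) follows.

Finally, $-\ln(1-r)\le r/\beta$ for $r\le\delta$. We may therefore take $\Lambda=c_\delta R$ in (7), where $c_\delta=2^{1/\beta}(\omega+1)/\beta$. For $\delta\le1/2$ we have $c_\delta\le40$.

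If $n\ge T/\epsilon$, then error at most $\epsilon$ forces the exponential in (7) to be at most $3\epsilon$. This gives our second main result.

**Theorem 4** *On a sample of $K(K-1)n$ examples, there is a weak learner that satisfies (I), outputs lists of at most two labels, and forces every $p$-balanced booster to have training error at least*
$$\frac12\exp\left(-\frac{2c_\delta RT}{K(K-1)}\right)-\frac T{2n}.$$
*Hence guaranteeing error $\epsilon$ takes at least $K(K-1)\ln(1/(3\epsilon))/(2c_\delta R)$ rounds. For $\epsilon\le\min\{1/K,1/4\}$, the optimal number of rounds is $\Theta(K^2\ln(1/\epsilon)/R)$. The constants depend only on $\delta$, and are absolute for $\delta\le1/2$.*

### 4.3 Binary-Valued Hypotheses

The quadratic bound does not depend on the large range of the lists. A binary-valued hypothesis carries at most $\ln2$ nats, so we now ask for $I_D(Y;h)\ge\delta$ on every $\frac12$-balanced $D$. Let $\delta\le1/96$ and $r=48\delta$.

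At most one pair of labels has $\pi_y+\pi_z>5/6$, since both of its members must have weight above $1/3$. Use rate $r$ on that pair, if it exists, and rate zero on all others. After the revealing step, examples of total weight at least $r$ have $\pi(\mathrm{list}(x))\le5/6$.

For a set $J$ of labels, let $g_J(x)=1$ if the list of $x$ meets $J$, and $g_J(x)=0$ otherwise. Since $Y\in J$ implies $g_J=1$,
$$I(Y;g_J)\ \ge\ \pi(J)\ln\frac1{D(g_J=1)}\ \ge\ \pi(J)\,D(g_J=0).$$
Choose $J$ uniformly at random. A label outside the list of $x$ lies in $J$, while the list avoids $J$, with probability at least $1/8$. So the right side has expectation at least
$$\frac18\,\mathbb E_{x\sim D}\big[1-\pi(\mathrm{list}(x))\big]\ \ge\ \frac r{48}=\delta.$$
The weak learner returns the best $g_J$, and (7) applies with $\Lambda=-\ln(1-r)\le96\delta$.

Conversely, the booster of Section 4.1 with $s=1$ and $p=1/2$ submits only distributions with $H(Y)=\ln2<1$. On these, the present guarantee implies (I).

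**Theorem 5** *Let $\delta\le1/96$ and $\epsilon\le\min\{1/K,1/4\}$. Suppose that the weak hypotheses are binary-valued and carry at least $\delta$ nats about the label on every $\frac12$-balanced distribution. Then the optimal $\frac12$-balanced booster takes $\Theta(K^2\ln(1/\epsilon)/\delta)$ rounds to guarantee error $\epsilon$, with absolute constants.*

### 4.4 Comparison to Independent Hypotheses

If a fixed confusion matrix satisfies (I) for every label distribution, then (6) gives $Z^2\le1-\delta$ for every pair of its rows. By a union bound, $O(\ln(K/\epsilon)/\delta)$ independent hypotheses with that matrix suffice for error $\epsilon$.

Theorem 4 shows how much worse boosting is. Fix $\delta$, and let $\epsilon\le\min\{1/K,1/4\}$.

| Largest label weight allowed | Optimal number of rounds |
|---|---|
| $1-p$, with $p$ constant | $\Theta(K^2\ln(1/\epsilon))$ |
| $1-K^{-\alpha}$, with $\alpha>0$ constant | $K^{2-\min\{1,\,\alpha\delta/\beta\}+o(1)}\ln(1/\epsilon)$ |
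| unrestricted | $\Theta(K\ln(1/\epsilon))$ |

To check the first two rows, note that $\delta\le R\le\delta\min\{K,p^{-\delta/\beta}\}$. When $p=K^{-\alpha}$, the value $\rho(K^\nu)$ is a positive constant for every fixed $\nu<\alpha\delta/\beta$.

Aslam observed that AdaBoost can stall on a weak learner that maximizes mutual information, whereas binary InfoBoost cannot. With many labels, stalling returns. If a booster never gives a label weight above $2^{-1/\beta}$, every rate in Section 4.2 is zero, and its error stays at least $1/2$ forever. For $\delta=1/2$ and $K\ge4$, this applies to every booster that weights the labels equally.

## 5 Conclusions

With two labels, a weak hypothesis with a guaranteed confusion matrix is worth one independent observation, and InfoBoost's exponent is within a factor of two of optimal. With $K$ labels, it can be worth only $1/(K-1)$ of an observation. Under a mutual information guarantee and balanced label weights, the loss is quadratic in $K$. In both cases, the weak learner meets its guarantee mostly with information that the booster already has.

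Two gaps remain. Theorem 2 determines the leading constant only when $\gamma K$ is small. For constant $\epsilon$, the bounds of Theorems 3 and 4 differ by a factor of $\ln K$.
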